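\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand\PHI{\boldsymbol\Phi}
\newcommand\E{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf 1}
\newcommand\cE{\mathcal E}
\newcommand\cB{\mathcal B}
\newcommand\cL{\mathcal L}
\DeclareMathOperator*{\Av}{Av}

\begin{document}

\title{A $3/2$ law for the large deviations of random regular formulas and graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By Azuma's inequality, the free energy of a sparse random formula on $n$ variables deviates from its mean by $\eps n$ with probability at most $\exp(-\Omega(\eps^2)n)$. We prove that for random regular formulas and graphs of fixed degree the bound improves to $\exp(-\Omega(\eps^{3/2})n)$ as $n\to\infty$. The improvement holds for every parameter that is Lipschitz under switchings and invariant under the symmetries of the model. For this class of parameters the exponent $3/2$ is optimal, unless degree and clause length both equal two. The upper bound applies to the regular $k$-SAT model for all $k$ and at all positive temperatures, on either side of the condensation phase transition. It also confirms the prediction of Parisi and Rizzo that the replicated free energy of the $\pm J$ spin glass on a random regular graph has no quadratic term.
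\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Much of the difficulty of random constraint satisfaction problems comes from exponentially rare instances. They can dominate the moments of the partition function, and beyond the condensation phase transition~\cite{KMRSZ} they dominate even the first moment. It is therefore a basic question how unlikely an instance with an atypical free energy is.

Consider the regular $k$-SAT model. Here $\PHI$ is a random formula with $n$ variables and $m=dn/k$ clauses of length $k$, where $d$ is even and each of the $2n$ literals is used $d/2$ times. We work in the configuration model, so the $dn$ copies of the literals are placed in the clauses by a uniformly random bijection. Write $E_\Phi(\sigma)$ for the number of clauses of $\Phi$ that $\sigma\in\{\pm1\}^n$ violates, and let
$$Z_\Phi(\beta)=\sum_\sigma\exp(-\beta E_\Phi(\sigma)).$$
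Bapst and Coja-Oghlan~\cite{BCO} located the condensation threshold of this model for large $k$. They stress that $\PHI$ has essentially no local randomness, since almost all neighborhoods are copies of one tree. Their concentration bound for $\ln Z_{\PHI}(\beta)$ makes no use of this feature. It is Azuma's inequality, which gives
\begin{equation}\label{eqAzuma}
\ln\E[Z_{\PHI}(\beta)^s]\le s\,\E[\ln Z_{\PHI}(\beta)]+O(s^2)n,\qquad
\pr\left[|\ln Z_{\PHI}(\beta)-\E\ln Z_{\PHI}(\beta)|\ge\eps n\right]\le2e^{-\Omega(\eps^2)n}.
\end{equation}

In a model with local randomness, quadratic bounds of this kind are the best that one can expect, because shifting the degree distribution by $\eps$ has probability $\exp(-\Theta(\eps^2)n)$. A regular formula cannot deviate in this way. Parisi and Rizzo~\cite{PR} studied the analogous situation for the $\pm J$ spin glass on a random regular graph. Using the non-rigorous replica method, they predicted that $\lim n^{-1}\ln\E[Z^s]$ has no term of order $s^2$, and they attributed this to the local homogeneity of the model.

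We show that the quadratic term is absent for a general reason, which has nothing to do with the structure of the Gibbs measure. We also determine what replaces it in the worst case.

\subsection{Results}
Throughout, $D=\max\{d,k\}$. Unless stated otherwise, $C,c>0$ are absolute constants that may change from line to line.

\begin{theorem}\label{Thm_SAT}
Let $k\ge2$, let $d\ge2$ be even and let $\beta\in(0,\infty)$. Then for all $s\in\RR$ and $\eps>0$,
\begin{align*}
\limsup_{n\to\infty}\frac1n\Big(\ln\E[Z_{\PHI}(\beta)^s]-s\,\E[\ln Z_{\PHI}(\beta)]\Big)&\le CdD\beta^3|s|^3,\\
\limsup_{n\to\infty}\frac1n\ln\pr\left[|\ln Z_{\PHI}(\beta)-\E\ln Z_{\PHI}(\beta)|\ge\beta\eps n\right]&\le-\frac{c\,\eps^{3/2}}{\sqrt{dD}}.
\end{align*}
The second bound also holds for deviations of size $\eps n$ of the ground state energy $\min_\sigma E_{\PHI}(\sigma)$.
\end{theorem}

Theorem~\ref{Thm_SAT} is a special case of an inequality for regular factor graphs, possibly with signs. Let $d,k\ge2$ and $N=dn=km\ge4$. There are $n$ \emph{variables} with $d$ \emph{clones} each and $m$ \emph{constraints} with $k$ clones each. Variables and constraints are the two \emph{sides}, both are called \emph{nodes}, and $(u,j)$ is the $j$th clone of the node $u$. Let $\Sigma$ be either $\{1\}$ or $\{\pm1\}$. An \emph{instance} $\Phi$ is a perfect matching between the variable clones and the constraint clones, together with a sign from $\Sigma$ on each of its $N$ edges. From now on $\PHI$ denotes a uniformly random instance.

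Let $x,z$ be distinct clones on the same side and let $\omega\in\Sigma$. The \emph{switching} $T_{x,z}^\omega$ moves the edge at $x$ to $z$, moves the edge at $z$ to $x$, and multiplies the signs of these two edges by $\omega$. The \emph{distance} between two instances is the least number of switchings and single sign changes that turn one into the other. Lipschitz constants refer to this distance.

Further, fix transitive permutation groups $\Gamma$ on $[d]$ and $\Gamma'$ on $[k]$. A \emph{swap} of two distinct nodes $u,w$ on the same side is a map
\begin{equation}\label{eqSwap}
\prod_jT^\omega_{(u,j),(w,\alpha(j))},
\end{equation}
where $\omega\in\Sigma$, and $\alpha\in\Gamma$ for variables, $\alpha\in\Gamma'$ for constraints. A function or a distribution on instances is \emph{symmetric} if it is invariant under all swaps. In particular, a function is symmetric if its value does not change when we rename nodes, permute the clones of a node by an element of $\Gamma$ or $\Gamma'$, or multiply all signs at a node by an element of $\Sigma$. For $k=2$ and $\Sigma=\{1\}$ an instance is a $d$-regular multigraph, and every isomorphism invariant is symmetric.

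\begin{theorem}\label{Thm_main}
Let $F$ be symmetric and $1$-Lipschitz, and let $\kappa=\ln D/\ln N$. Then for all $\lambda\in\RR$ and $t>0$,
\begin{align}
\ln\E\exp\big(\lambda(F(\PHI)-\E F(\PHI))\big)&\le CN\left(D|\lambda|^3+\kappa\lambda^2\right),\label{eqMGF}\\
\pr\left[|F(\PHI)-\E F(\PHI)|\ge t\right]&\le2\exp\left(-c\min\left\{\frac{t^{3/2}}{\sqrt{DN}},\frac{t^2}{\kappa N}\right\}\right).\label{eqTail}
\end{align}
\end{theorem}

For fixed $d,k$ we have $\kappa\to0$, so on the exponential scale only the cubic term in (\ref{eqMGF}) remains. Symmetry is needed: the number of edges between a fixed half of the variables and a fixed half of the constraints is hypergeometric and has a quadratic rate function.

The exponent $3/2$ is optimal. Let $A_\Phi$ be the $n\times m$ matrix that counts the edges between each variable and each constraint, regardless of signs. Let $\bar A_\Phi$ be obtained by subtracting $d/m$ from each entry. With $\rho=\sqrt{d-1}+\sqrt{k-1}$ define
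\begin{equation}\label{eqFstar}
F_\star(\Phi)=\frac18\max_{p\in[-1,1]^n,\ p'\in[-1,1]^m}\left\{2\langle p,\bar A_\Phi p'\rangle-\rho\left(\|p\|_2^2+\|p'\|_2^2\right)\right\}.
\end{equation}

\begin{theorem}\label{Thm_sharp}
Fix $d,k\ge2$ with $(d,k)\ne(2,2)$. The function $F_\star$ is symmetric and $1$-Lipschitz, and there is $C_{d,k}$ such that for all sufficiently small $\eps>0$,
$$\liminf_{n\to\infty}\frac1n\ln\pr\left[F_\star(\PHI)-\E F_\star(\PHI)\ge\eps n\right]\ge-C_{d,k}\big(\eps\ln(1/\eps)\big)^{3/2}.$$
\end{theorem}

Thus, for all these $d,k$ the smallest large deviations rate of a symmetric Lipschitz parameter is $\eps^{3/2+o(1)}$ as $\eps\to0$. Individual parameters, including $\ln Z_{\PHI}(\beta)$, may have lighter tails.

We record two further consequences. Write $H(\nu)$ for the relative entropy of a distribution $\nu$ on instances with respect to the uniform distribution.

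\begin{corollary}\label{Cor_transport}
Any symmetric distribution $\nu$ can be coupled with the uniform distribution so that the expected distance between the two instances is at most
$$C\left((DN)^{1/3}H(\nu)^{2/3}+(\kappa NH(\nu))^{1/2}\right).$$
\end{corollary}

Hence, for fixed $d,k$ a symmetric distribution of relative entropy $\delta n$ is within $O(\delta^{2/3})n+o(n)$ switchings of the uniform one. Azuma's inequality gives $O(\delta^{1/2})n$. One example is the planted model of~\cite{ACO,BCO}, which has density $Z_\Phi(\beta)/\E Z_{\PHI}(\beta)$.

\begin{corollary}\label{Cor_graphs}
Fix $d\ge3$ and let $\boldsymbol G$ be a uniformly random simple $d$-regular graph on $n$ vertices.
\begin{enumerate}
\item If $F$ is the independence number, the maximum cut or the minimum bisection, then for all $\eps>0$,
$$\limsup_{n\to\infty}n^{-1}\ln\pr[|F(\boldsymbol G)-\E F(\boldsymbol G)|\ge\eps n]\le-c\,\eps^{3/2}/d.$$
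\item Let $Z=\sum_{\sigma\in\{\pm1\}^n}\exp(\beta\sum_{uv\in\boldsymbol G}J_{uv}\sigma_u\sigma_v)$ with independent uniform $J_{uv}\in\{\pm1\}$. Then for all $\beta>0$ and $s\in\RR$,
$$\limsup_{n\to\infty}n^{-1}\left(\ln\E[Z^s]-s\,\E\ln Z\right)\le Cd^2\beta^3|s|^3.$$
\end{enumerate}
\end{corollary}

The left side in (2) is non-negative by Jensen's inequality, so the quadratic term vanishes as predicted in~\cite{PR}. That paper predicts in addition that the first non-linear term has order $s^6$ for $s>0$ and that there is none for $s<0$. We do not prove these finer statements.

\subsection{Outline and related work}
The proof of Theorem~\ref{Thm_main} rests on one observation. Exchanging one edge at a node $u$ with one edge at a node $w$ yields, up to symmetry, the same instance as exchanging all the \emph{other} edges at $u$ and $w$. Therefore the influence of an edge on a symmetric function is at most the total influence of the edges behind it. We show that if the uniform distribution is tilted by $e^{\lambda F}$, then this inequality loses only a factor $e^{D\lambda}$. So influence persists over distance about $1/\lambda$. It follows that random switchings wear off the tilt about $1/\lambda$ times faster than for a general Lipschitz function, which turns $\lambda^2$ into $\lambda^3$. Theorem~\ref{Thm_sharp} comes from a planted model just beyond a continuous condensation transition.

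The standard inequality for Lipschitz parameters of regular graphs is the martingale bound in~\cite[Theorem 2.19]{Wormald}, and it is still the tool used in recent work~\cite{AL,CWZ}. More is known for particular parameters when precise moment calculations are possible. Examples are the number of solutions of regular $k$-SAT for large $k$ slightly below the satisfiability threshold~\cite{COW}, the independence number for large $d$~\cite{DSS}, and regular NAE-SAT for large $k$~\cite{NSS}. The M\'ezard--Parisi formula~\cite{Panchenko} concerns the typical free energy of diluted models. For fully connected spin glasses, fractional moments and large deviations can be studied through Parisi-type formulas~\cite{Talagrand,CGKLM}. We use no formula for the free energy.

The factor $\kappa$ in (\ref{eqMGF}) is a logarithmic gain of the kind familiar from superconcentration~\cite{BKS,ChaBook}. Closest in spirit are the proofs of disorder chaos by Chatterjee~\cite{ChaEA} and by Chen, Kim and Sen~\cite{CKS}, where a sign symmetry forces the Fourier coefficients of spin correlations to be supported on large subgraphs. Such $L^2$ arguments concern typical disorder. They do not control events of probability $\exp(-\Theta(n))$, for which one has to work under a tilted measure that has no product structure.

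Several ingredients are classical. We use Enflo's inequality on the cube~\cite{Enflo}, the semigroup method of Bakry and \'Emery~\cite{BE}, Herbst's argument~\cite{Ledoux} and the duality of Bobkov and G\"otze~\cite{BG}. Entropy decay for random transpositions, without symmetry, is due to Gao and Quastel~\cite{GQ}. The proof of Theorem~\ref{Thm_sharp} uses the martingale of Kesten and Stigum~\cite{KS} and a percolation bound for broadcasting on trees in the manner of~\cite{EKPS}. The idea of distinguishing a planted regular graph from a random one robustly by way of Friedman's theorem appears in~\cite{BMR}.

\subsection{Notation and preliminaries}
Let $X$ be the set of variable clones. We write $\E_\nu$ for the expectation under $\nu$, and $\Av_\omega$ for the average over $\omega\in\Sigma$. Densities are taken with respect to the uniform distribution. Call a distribution \emph{$\lambda$-flat} if it has a positive density whose logarithm is $\lambda$-Lipschitz. The \emph{factor graph} of an instance is the bipartite multigraph that it induces on the nodes.

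An instance is the same as an $N\times N$ permutation matrix with signs from $\Sigma$, whose rows are indexed by $X$. Switchings on the variable side are left multiplications by signed transpositions, and those on the constraint side are right multiplications. This gives the following properties.
\begin{description}
\item[SW1] Each switching is an involution. Two switchings without a common clone commute.
\item[SW2] Conjugation by a switching, or by the sign change of a row, permutes the switchings on the variable side. For distinct $x,y,z\in X$ we have $T^\omega_{x,y}=T^{\omega'}_{x,z}T^{\omega\omega'}_{y,z}T^{\omega'}_{x,z}$.
\item[SW3] If $xx'$ and $zz'$ are distinct edges of $\Phi$ with $x,z\in X$, then $\{T^\omega_{x,z}\Phi:\omega\in\Sigma\}=\{T^\omega_{x',z'}\Phi:\omega\in\Sigma\}$.
\item[SW4] Two instances are connected by switchings iff their signs have the same product. Switchings are isometries, and all distances are at most $2N$.
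\end{description}

\section{Outline}\label{sec_outline}

\subsection{The cost of a tilt}
Exponential moments of $F$ are governed by the distributions with density proportional to $e^{\lambda F}$. These are symmetric and $|\lambda|$-flat. A general $\lambda$-flat distribution can have relative entropy of order $\lambda^2N$. In Section~\ref{sec_dynamics} we prove that a symmetric one has much less.

\begin{proposition}\label{Prop_entropy}
If $0<\lambda\le1$ and $\nu$ is symmetric and $\lambda$-flat, then $H(\nu)\le CN\lambda^2(D\lambda+\kappa)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{Thm_main}]
Let $\psi(\lambda)$ be the left side of (\ref{eqMGF}). Replacing $F$ by $-F$ if necessary, we may assume that $\lambda>0$. If $\lambda>1$, then $\psi(\lambda)\le2N\lambda$ by {\bf SW4}, which suffices. If $\lambda\le1$, let $\nu$ have density proportional to $e^{\lambda F}$. Then $H(\nu)=\lambda\psi'(\lambda)-\psi(\lambda)$, and Proposition~\ref{Prop_entropy} gives
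$$\left(\psi(\lambda)/\lambda\right)'\le CN(D\lambda+\kappa).$$
Since $\psi(\lambda)/\lambda\to0$ as $\lambda\to0$, integration yields (\ref{eqMGF}).

With $C$ the constant from (\ref{eqMGF}), let $\lambda=\min\{(t/(4CDN))^{1/2},\,t/(4C\kappa N)\}$. Then $\psi(\pm\lambda)\le\lambda t/2$. By Markov's inequality each tail has probability at most $e^{-\lambda t/2}$, which proves (\ref{eqTail}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_SAT}]
Take $\Sigma=\{1\}$, and let the clones $1,\ldots,d/2$ of a variable stand for the positive literal and the others for the negative one. Let $\Gamma$ consist of the permutations that preserve or exchange the two halves of $[d]$, and let $\Gamma'$ be the full symmetric group. Both groups are transitive. A swap merely renames variables or clauses, negates variables, or reorders occurrences. Hence $\ln Z_\Phi(\beta)$ and $\min_\sigma E_\Phi(\sigma)$ are symmetric.

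For a fixed $\sigma$, a switching either exchanges two literals with the same truth value or moves one true literal from one position to another. So it changes $E_\Phi(\sigma)$ by at most one. Thus $\beta^{-1}\ln Z_\Phi(\beta)$ and $\min_\sigma E_\Phi(\sigma)$ are $1$-Lipschitz. Apply Theorem~\ref{Thm_main} with $\lambda=\beta s$ and $t=\eps n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_transport}]
By Kantorovich duality, the optimal expected distance is the maximum of $\E_\nu F-\E F$ over $1$-Lipschitz $F$. The swaps generate a finite group of isometries that preserves both distributions. By averaging over this group we may assume that $F$ is symmetric. The variational formula for the relative entropy and (\ref{eqMGF}) show that for all $\lambda>0$,
$$\E_\nu F-\E F\le H(\nu)/\lambda+CN(D\lambda^2+\kappa\lambda).$$
If $H(\nu)=0$ there is nothing to prove. Otherwise take $\lambda=\min\{(H(\nu)/(DN))^{1/3},(H(\nu)/(\kappa N))^{1/2}\}$.
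\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_graphs}]
Let $k=2$, let $\Gamma,\Gamma'$ be the full symmetric groups, and view each constraint as an edge of a multigraph on the variables. The parameters in (1) are symmetric and $2$-Lipschitz. For (2) take $\Sigma=\{\pm1\}$ and let the coupling $J$ of a constraint be the product of its two signs. Then $\ln Z$ is $4\beta$-Lipschitz. It is symmetric, because changing all signs at a constraint has no effect and changing all signs at a variable amounts to negating its spin.

The multigraph is simple with probability $\Omega(1)$, and given this event it is distributed as $\boldsymbol G$~\cite{Wormald}. The conditioning increases probabilities and exponential moments by at most a constant factor, and by (\ref{eqTail}) it changes the means by $o(n)$. So both claims follow from Theorem~\ref{Thm_main}.
\end{proof}

\subsection{Influences do not die out}
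For a function $g$ on instances and a clone $x$ on either side, define the \emph{influence}
$$I_xg(\Phi)=\frac1N\sum_{z}\Av_\omega\left(g(T^\omega_{x,z}\Phi)-g(\Phi)\right)^2,$$
where $z$ ranges over the other clones on the side of $x$. By {\bf SW3} the two ends of an edge $e$ of $\Phi$ have the same influence, which we also denote by $I_eg(\Phi)$. The total influence under $\nu$ is
$$\cE_\nu(g)=\sum_{x\in X}\E_\nu[I_xg].$$
The main step towards Proposition~\ref{Prop_entropy} concerns functions that are symmetric apart from two marked variables. It says that even a clone of a marked variable carries only a small share of the total influence.

\begin{proposition}\label{Prop_push}
Let $\nu$ be $\lambda$-flat and let $L\ge2$ be an integer with $\lambda DL\le1$ and $D^L\le N^{1/10}$. Let $U$ be a set of at most two variables. Assume that $\max g-\min g\le\Delta$ and that $g$ is invariant under all swaps of two nodes outside $U$. Then for every clone $x$ of a variable in $U$,
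$$\E_\nu[I_xg]\le\frac{3}{L}\,\cE_\nu(g)+C\Delta^2N^{-1/2}.$$
\end{proposition}

We prove Proposition~\ref{Prop_push} in Section~\ref{sec_push}.

\subsection{Planting just beyond condensation}\label{sec_outline_planted}
We turn to Theorem~\ref{Thm_sharp}. Here and in Section~\ref{sec_planted}, $(d,k)\ne(2,2)$ is fixed and constants may depend on $d$ and $k$. Since $F_\star$ ignores signs, we take $\Sigma=\{1\}$. For $-1<\tau\le1/4$ let
$$B=\sqrt{(d-1)(k-1)}\ge\sqrt2,\qquad\theta=\sqrt{(1+\tau)/B}<0.95.$$
The \emph{planted bisection} $\hat\PHI$ is generated as follows.
\begin{description}
\item[PB1] Give each node $u$ an independent uniform spin $\sigma_u\in\{\pm1\}$. Clones inherit the spin of their node.
\item[PB2] In each of the steps $i=0,\ldots,N-1$, join an unmatched variable clone $x$ and an unmatched constraint clone $y$. The pair is chosen with probability proportional to $1+\theta\sigma_x\sigma_y$.
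\end{description}
Let $\hat\nu_\tau$ be the distribution of $\hat\PHI$, with the spins and the order of the edges forgotten. In Section~\ref{sec_planted} we prove two estimates, with constants that do not depend on $\tau$.

\begin{proposition}\label{Prop_cost}
For $-1<\tau\le1/4$ we have $\limsup_{n\to\infty}H(\hat\nu_\tau)/n\le C\max\{\tau,0\}^3$.
\end{proposition}

\begin{proposition}\label{Prop_gain}
For all sufficiently small $\tau>0$ we have $F_\star(\hat\PHI)\ge c\tau^2n/\ln(1/\tau)$ with probability $1-o(1)$.
\end{proposition}

We also need the following results on the spectral gap.

\begin{fact}[\cite{BDH,Friedman}]\label{Fact_gap}
For fixed $d,k\ge3$, the second largest eigenvalue of a uniformly random simple $(d,k)$-biregular bipartite graph is at most $\rho+o(1)$ with probability $1-o(1)$. For fixed $d\ge3$, the second largest eigenvalue of a uniformly random simple $d$-regular graph is at most $2\sqrt{d-1}+o(1)$ with probability $1-o(1)$.
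\end{fact}

\begin{proof}[Proof of Theorem~\ref{Thm_sharp}]
The function $F_\star$ is invariant under all relabellings. A switching changes $\langle p,\bar A_\Phi p'\rangle$ by at most $4$, so $F_\star$ is $1$-Lipschitz. Moreover,
$$0\le F_\star(\Phi)\le(n+m)\max\{\|\bar A_\Phi\|-\rho,0\},$$
and $\|\bar A_\Phi\|$ is the second singular value of $A_\Phi$. If $k=2$, then $A_\Phi A_\Phi^{\mathsf T}$ is the adjacency matrix of a $d$-regular multigraph plus $d$ times the identity, and $\rho^2=d+2\sqrt{d-1}$. The case $d=2$ is analogous. The relevant graph is simple with probability $\Omega(1)$. Hence Fact~\ref{Fact_gap} shows that in all cases $F_\star(\PHI)=o(n)$ with probability $\Omega(1)$. By (\ref{eqTail}) it follows that $\E F_\star(\PHI)=o(n)$.

Let $\tau=C_1\sqrt{\eps\ln(1/\eps)}$ with $C_1$ a large constant, and let $\mathcal A$ be the event $\{F_\star\ge\E F_\star(\PHI)+\eps n\}$. Proposition~\ref{Prop_gain} shows that $\hat\nu_\tau(\mathcal A)\to1$. The data processing inequality gives
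\begin{equation}\label{eqDPI}
\hat\nu_\tau(\mathcal A)\ln\frac1{\pr[\PHI\in\mathcal A]}\le H(\hat\nu_\tau)+\ln2.
\end{equation}
The theorem now follows from Proposition~\ref{Prop_cost}.
\end{proof}

Combining (\ref{eqDPI}) with (\ref{eqTail}) instead, we obtain $\liminf H(\hat\nu_\tau)/n\ge c\tau^3\ln^{-3/2}(1/\tau)$ for small $\tau>0$. So the planted bisection parts from the uniform model exactly at $\tau=0$, with critical exponent $3$.

\section{Pushing a switching through the factor graph}\label{sec_push}

\emph{In this section we prove Proposition~\ref{Prop_push}. We keep its assumptions and let $u_0\in U$ be the variable that $x$ belongs to.}

\subsection{Preliminaries}
We need a weighted form of Enflo's inequality~\cite{Enflo}. Let $\one$ be the all-ones vector of $\mathbb Z_2^r$ and let $\one_j$ be the $j$th unit vector.

\begin{lemma}\label{Lem_Enflo}
Let $h:\mathbb Z_2^r\to\RR$ and $f:\mathbb Z_2^r\to(0,\infty)$ with $\max f\le K\min f$. Then
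$$\sum_bf(b)\big(h(b+\one)-h(b)\big)^2\le K\sum_{j=1}^r\sum_bf(b)\big(h(b+\one_j)-h(b)\big)^2.$$
\end{lemma}
\begin{proof}
It suffices to treat $f\equiv2^{-r}$ and $K=1$. In terms of the Fourier coefficients of $h$, the left side is then $4\sum_{|S|\text{ odd}}\hat h(S)^2$ and the right side is $4\sum_S|S|\hat h(S)^2$.
\end{proof}

Next we check that flat distributions are locally tree-like. Explore the factor graph from $u_0$ by breadth first search, revealing one at a time the edges at all nodes of distance less than $L$ from $u_0$. Let $\cB$ be the event that some revealed edge leads to a node that was seen before or that lies in $U$.

\begin{lemma}\label{Lem_bad}
We have $\nu(\cB)\le CD^{3L}/N$.
\end{lemma}
\begin{proof}
At most $2D^L\le N/2$ edges are revealed. Condition on the edges revealed so far and consider the next clone to be explored. Let $y,y'$ be two clones on the other side that are not yet used. The switching $T^1_{y,y'}$ is a bijection between the instances in which the partner of our clone is $y$ and those in which it is $y'$. So the two conditional probabilities differ by a factor of at most $e^\lambda\le e$, and each of them is at most $2e/N$. At most $D(2D^L+2)$ clones belong to nodes that were seen before or lie in $U$. The union bound completes the proof.
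\end{proof}

\subsection{Proof of Proposition~\ref{Prop_push}}
A \emph{path of length $\ell$} is a sequence $W=(e_1,\ldots,e_\ell)$ of disjoint pairs of clones with the following properties. The pair $e_1$ contains $x$. Each $e_h$ joins a clone of a node $u_{h-1}$ to a clone of a node $u_h$ on the other side. The nodes $u_1,\ldots,u_\ell$ are distinct and lie outside $U$.

We write $W\subset\Phi$ if all the $e_h$ are edges of $\Phi$, whatever their signs. An instance contains at most $D^{\ell-1}$ paths of length $\ell$. Define
$$a_\ell=\sum_{W\text{ of length }\ell}\E_\nu\left[\one\{W\subset\Phi\}\,I_{e_\ell}g(\Phi)\right].$$
Since the partner of $x$ is always a constraint clone, $a_1=\E_\nu[I_xg]$.

\begin{lemma}\label{Lem_step}
For $1\le\ell<L$ we have $a_\ell\le e^{\lambda D}a_{\ell+1}+C\Delta^2D^{4L}/N$.
\end{lemma}
\begin{proof}
Fix a path $W$ of length $\ell$. Let $u=u_\ell$, let $\delta\in\{d,k\}$ be its degree, and let $(u,i)$ be its clone in $e_\ell$. Call a node $w$ on the side of $u$ \emph{admissible} if $w\notin U\cup\{u_1,\ldots,u_\ell\}$. Fix an admissible $w$, a sign $\omega\in\Sigma$, and a permutation $\alpha$ from the group $\Gamma$ or $\Gamma'$ of that side. Put
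$$T_j=T^\omega_{(u,j),(w,\alpha(j))}\qquad(j\in[\delta]).$$
By {\bf SW1} these are commuting involutions. Their product is a swap of two nodes outside $U$, so it preserves $g$. Applying it to $T_i\Phi$, we get
\begin{equation}\label{eqKey}
g(T_i\Phi)=g\Big(\prod_{j\ne i}T_j\,\Phi\Big)\qquad\text{for all }\Phi.
\end{equation}

The switchings $T_j$ with $j\ne i$ involve no clone of $W$. Hence they generate a free action of $\mathbb Z_2^{\delta-1}$ on the set $\{\Phi:W\subset\Phi\}$. On each orbit the density of $\nu$ varies by a factor of at most $e^{\lambda D}$. We apply Lemma~\ref{Lem_Enflo} to each orbit and use (\ref{eqKey}) to obtain
\begin{equation}\label{eqOrbit}
\E_\nu\left[\one\{W\subset\Phi\}\big(g(T_i\Phi)-g(\Phi)\big)^2\right]\le e^{\lambda D}\sum_{j\ne i}\E_\nu\left[\one\{W\subset\Phi\}\big(g(T_j\Phi)-g(\Phi)\big)^2\right].
\end{equation}

Now average (\ref{eqOrbit}) over $\alpha$ and $\omega$, sum over the admissible $w$, and multiply by $\delta/N$. By transitivity $\alpha(j)$ is uniform on $[\delta]$ for each $j$. So the term with $T_j$ turns into the sum that defines $I_{(u,j)}g$, restricted to the clones $z$ of admissible nodes. On the right side we may add the missing terms, as they are non-negative. On the left side at most $D(\ell+2)$ terms are missing, each at most $\Delta^2/N$. Therefore
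$$\E_\nu\left[\one\{W\subset\Phi\}I_{(u,i)}g\right]\le e^{\lambda D}\sum_{j\ne i}\E_\nu\left[\one\{W\subset\Phi\}I_{(u,j)}g\right]+\frac{\Delta^2D(\ell+2)}N\,\nu(W\subset\Phi).$$

Finally, sum over $W$. The left side becomes $a_\ell$, and the last term contributes at most $\Delta^2D^\ell(\ell+2)/N$. Outside $\cB$, the edge at $(u,j)$ extends $W$ to a path of length $\ell+1$, and distinct pairs $(W,j)$ give distinct paths. The influence of this edge is $I_{(u,j)}g$. On $\cB$ there are at most $D^\ell$ pairs $(W,j)$ with $W\subset\Phi$, and each influence is at most $\Delta^2$. Hence
$$a_\ell\le e^{\lambda D}\left(a_{\ell+1}+\Delta^2D^\ell\nu(\cB)\right)+\Delta^2D^\ell(\ell+2)/N,$$
and the assertion follows from Lemma~\ref{Lem_bad}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_push}]
Since $e^{\lambda DL}\le3$ and $L\le D^L$, iterating Lemma~\ref{Lem_step} gives
\begin{equation}\label{eqIterate}
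a_1\le3a_\ell+C\Delta^2D^{5L}/N\qquad(1\le\ell\le L).
\end{equation}
Outside $\cB$, distinct paths in $\Phi$ of length at most $L$ have distinct last edges. In any case there are at most $D^L$ such paths. Thus
$$\sum_{\ell=1}^La_\ell\le\cE_\nu(g)+\Delta^2D^L\nu(\cB).$$
Average (\ref{eqIterate}) over $\ell$, and use Lemma~\ref{Lem_bad} and the assumption $D^{5L}\le N^{1/2}$.
\end{proof}

\section{The switching dynamics}\label{sec_dynamics}

\emph{In this section we prove Proposition~\ref{Prop_entropy}. We assume that $0<\lambda\le1$ and that $\nu$ is symmetric and $\lambda$-flat, with density $f$.}

Consider the continuous time Markov chain with generator
$$\cL h=\frac1N\sum_{x\in X}\ \sum_{z\in X\setminus\{x\}}\Av_\omega\left(h\circ T^\omega_{x,z}-h\right).$$
It is reversible with respect to the uniform distribution. Let $f_t=e^{t\cL}f$ and let $\nu_t$ be the distribution with density $f_t$.

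Let $T$ be a switching on either side or the sign change of a row. By {\bf SW2} we have $\cL(h\circ T)=(\cL h)\circ T$, and so
\begin{equation}\label{eqCommute}
f_t\circ T=e^{t\cL}(f\circ T).
\end{equation}
The same then holds for products of such maps, in particular for swaps. As $e^{t\cL}$ preserves inequalities between functions, it follows that $\nu_t$ is symmetric and $\lambda$-flat for all $t\ge0$.

\subsection{The effect of one switching}
Fix a switching $T=T^\omega_{x,y}$ with $x,y\in X$, and let
$$r_t=\frac{f_t\circ T}{f_t}\in[e^{-\lambda},e^\lambda],\qquad J_T(t)=\E_{\nu_t}\left[(r_t-1)^2\right]=\E\left[\frac{(f_t\circ T)^2}{f_t}\right]-1.$$

\begin{lemma}\label{Lem_derivative}
We have $J_T'(t)=-\cE_{\nu_t}(r_t)$.
\end{lemma}
\begin{proof}
We drop the index $t$. By (\ref{eqCommute}), $J_T'=\E[2r\,\cL(rf)-r^2\cL f]$. Consider one of the switchings in the definition of $\cL$, and denote composition with it by a tilde. It is an involution that preserves the uniform distribution, so $\E[r^2f]=\E[\tilde r^2\tilde f]$. Its contribution to $J_T'$ is therefore
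$$\E\left[2r(\tilde r\tilde f-rf)-r^2(\tilde f-f)\right]=\E\left[\tilde f\,(2r\tilde r-r^2-\tilde r^2)\right]=-\E\left[f\,(\tilde r-r)^2\right].$$
Summing with the weights from $\cL$ gives $-\cE_{\nu_t}(r_t)$.
\end{proof}

\begin{lemma}\label{Lem_root}
We have $J_T(t)\le C\,\E_{\nu_t}[I_xr_t+I_yr_t]$.
\end{lemma}
\begin{proof}
Since $T$ is an involution, $r_t\circ T=1/r_t$. Hence $|r_t-1|\le|r_t-r_t\circ T|$. Let $z\in X\setminus\{x,y\}$ and $\omega'\in\Sigma$. By {\bf SW2} we have $T=T_1T_2T_1$ with $T_1=T^{\omega'}_{x,z}$ and $T_2=T^{\omega\omega'}_{y,z}$. So $r_t(T\Phi)-r_t(\Phi)$ is the sum of the three increments of $r_t$ along
$$\Phi,\quad T_1\Phi,\quad T_2T_1\Phi,\quad T_1T_2T_1\Phi.$$
Each increment starts at an instance that is a bijective image of $\Phi$, and at which $f_t$ is within a factor $e^{2\lambda}$ of $f_t(\Phi)$. By Cauchy--Schwarz and a change of variables,
$$J_T(t)\le3e^{2\lambda}\,\E_{\nu_t}\left[2(r_t\circ T_1-r_t)^2+(r_t\circ T_2-r_t)^2\right].$$
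Average over $\omega'$ and over the $N-2\ge N/2$ choices of $z$.
\end{proof}

\begin{corollary}\label{Cor_integral}
We have $\int_0^\infty J_T(t)\,\mathrm dt\le C\lambda^2(D\lambda+\kappa)$.
\end{corollary}
\begin{proof}
Lemmas~\ref{Lem_derivative} and~\ref{Lem_root} show that $J_T\le-C_0J_T'$ for an absolute constant $C_0$. As $J_T(0)\le4\lambda^2$, we get
\begin{equation}\label{eqSlow}
J_T(t)\le4\lambda^2e^{-t/C_0}.
\end{equation}
Let $L=\lfloor\min\{1/(D\lambda),1/(10\kappa)\}\rfloor$. If $L<2$, then $D\lambda+\kappa\ge1/20$ and (\ref{eqSlow}) suffices.

So assume that $L\ge2$. Let $U$ consist of the one or two variables that $x$ and $y$ belong to. A swap of two nodes outside $U$ preserves $f_t$, and it commutes with $T$ by {\bf SW1}. Hence it preserves $r_t$. We can thus apply Proposition~\ref{Prop_push} to $\nu_t$ and $g=r_t$, with $\Delta=3\lambda$. Together with Lemmas~\ref{Lem_derivative} and~\ref{Lem_root} this yields
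$$J_T(t)\le-\frac CL\,J_T'(t)+C\lambda^2N^{-1/2}.$$
Integrate this bound up to time $C_0\ln N$ and use (\ref{eqSlow}) afterwards. The result is
$$\int_0^\infty J_T(t)\,\mathrm dt\le C\lambda^2\left(\frac1L+\frac{\ln N}{\sqrt N}\right).$$
To conclude, note that $1/L\le2(D\lambda+10\kappa)$ and $N^{-1/2}\ln N\le C\kappa$.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop_entropy}}
By reversibility,
$$-\frac{\mathrm d}{\mathrm dt}H(\nu_t)=-\E[(\cL f_t)\ln f_t]=\frac1{2N}\sum_{x\ne y}\Av_\omega\E\left[\big(f_t\circ T^\omega_{x,y}-f_t\big)\ln\frac{f_t\circ T^\omega_{x,y}}{f_t}\right].$$
For $r\ge1/e$ we have $(r-1)\ln r\le e(r-1)^2$. Hence the expectation that belongs to a switching $T$ is at most $eJ_T(t)$. There are fewer than $N^2$ pairs $(x,y)$, so Corollary~\ref{Cor_integral} gives
$$H(\nu)\le\lim_{t\to\infty}H(\nu_t)+CN\lambda^2(D\lambda+\kappa).$$

If $\Sigma=\{1\}$, then the chain is irreducible and the limit is zero. If $\Sigma=\{\pm1\}$, then by {\bf SW4} there are two communicating classes of equal size, on which $f_t$ converges to constants $1+\eta$ and $1-\eta$. A sign change moves between the classes and $\nu_t$ is $\lambda$-flat, so $|\eta|\le\lambda$. Thus the limit is at most $\eta^2\le\lambda^2\le C\kappa N\lambda^2$. \qed

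\section{The planted bisection}\label{sec_planted}

\emph{In this section we prove Propositions~\ref{Prop_cost} and~\ref{Prop_gain}. We use the notation of Section~\ref{sec_outline_planted}. The parameter $\tau$ is fixed as $n\to\infty$.}

\subsection{The local structure}
Before step $i$ of {\bf PB2} there are $R_i=N-i$ unmatched clones on each side. Let $M_i$ and $M_i'$ be the sums of their spins on the variable side and on the constraint side. In step $i$ the pair $(x,y)$ is chosen with probability $(1+\theta\sigma_x\sigma_y)/Y_i$, where
$$Y_i=R_i^2+\theta M_iM_i'\ge(1-\theta)R_i^2.$$

\begin{lemma}\label{Lem_balance}
For all $i$ we have $\E[M_i^2+M_i'^2]\le Cn$.
\end{lemma}
\begin{proof}
Given $\sigma$ and the previous steps, the spins of the two chosen clones have means $R_i(M_i+\theta M_i')/Y_i$ and $R_i(M_i'+\theta M_i)/Y_i$. So the expected change of $M_i^2+M_i'^2$ is
$$2-2R_i\left(M_i^2+M_i'^2+2\theta M_iM_i'\right)/Y_i\le2.$$
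Initially the expectation is $d^2n+k^2m$.
\end{proof}

Give the edge created in step $i$ the \emph{time stamp} $i/N$. Let $\mathbb T$ be the infinite tree in which variables of degree $d$ alternate with constraints of degree $k$. We equip it with the \emph{broadcast process}: the spin of a root is uniform, and independently across each edge the spin is kept with probability $(1+\theta)/2$. The law of the spins does not depend on the choice of the root. In addition, the edges of $\mathbb T$ get independent uniform time stamps in $[0,1]$.

\begin{lemma}\label{Lem_local}
Fix $\ell$ and choose two clones independently and uniformly, each from a prescribed side. Their depth-$\ell$ neighborhoods in $\hat\PHI$, with spins and time stamps, converge in distribution to two independent copies of the corresponding neighborhoods in $\mathbb T$.
\end{lemma}
\begin{proof}
Let $\eta_i\in\{\pm1\}^2$ be the pair of spins joined in step $i$. Given $\sigma$ and the previous steps, $\eta_i=(a,a')$ with probability
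$$\frac{(R_i+aM_i)(R_i+a'M_i')(1+\theta aa')}{4Y_i}=\frac{1+\theta aa'}4+O\left(\frac{|M_i|+|M_i'|}{R_i}\right).$$
By Lemma~\ref{Lem_balance} the sum of the error terms over all $i$ has expectation $O(\sqrt n\ln n)$. The law of large numbers for martingales with bounded increments now shows that the empirical distribution of the pairs $(i/N,\eta_i)$ converges in probability. The limit is the product of the uniform distribution on $[0,1]$ and the distribution $(1+\theta aa')/4$.

The probability of a run of {\bf PB2} depends only on $\sigma$ and $(\eta_i)_i$. Given these, the variable clones are therefore assigned to the steps by a uniformly random bijection that respects the spins. The same holds, independently, for the constraint clones. So when we explore the edge at a clone with spin $a$, we draw a uniformly random unused step with spin $a$ on that side, and then a uniformly random unused clone with the required spin on the other side. In the limit, the time stamp is uniform, the new spin independently equals $a$ with probability $(1+\theta)/2$, and the new node has not been seen before. As only boundedly many edges are explored, the lemma follows.
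\end{proof}

By Chebyshev's inequality, Lemma~\ref{Lem_local} implies a law of large numbers. The average over either side of any bounded function of the depth-$\ell$ neighborhood and its spins converges in probability to the expectation on $\mathbb T$.

\subsection{Proof of Proposition~\ref{Prop_cost}}
Fix $t\in[0,1)$. Take a variable of $\mathbb T$ as the root, delete one of its edges, and delete all edges with time stamp at least $t$. Consider the conditional mean of the root spin, given the component of the root and the spins at depth $\ell$ in this component. Let $q_\ell$ be the second moment of this conditional mean. Define $q_\ell'$ in the same way for a constraint as the root, and put
$$q(t)=\limsup_{\ell\to\infty}q_\ell,\qquad q'(t)=\limsup_{\ell\to\infty}q_\ell'.$$

\begin{lemma}\label{Lem_tree}
If $t(1+\tau)\le1$, then $q(t)=q'(t)=0$. Otherwise $q(t),q'(t)\le C\tau$.
\end{lemma}
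\begin{proof}
Suppose that two observations are independent given a uniform spin. Let $h_1,h_2\in(-1,1)$ be the conditional means of the spin given each of them, and assume that $h_1,h_2$ have symmetric distributions. The joint law of the observations has density $1+h_1h_2$ with respect to the product of their marginals. The conditional mean given both is $h=(h_1+h_2)/(1+h_1h_2)$. Writing $\E_\otimes$ for the expectation under the product, we find
$$\E[1-h^2]=\E_\otimes\left[\frac{(1-h_1^2)(1-h_2^2)}{1+h_1h_2}\right]\ge\E[1-h_1^2]\,\E[1-h_2^2].$$
The inequality follows by averaging over the sign of $h_1$, because $(1+z)^{-1}+(1-z)^{-1}\ge2$ for $|z|<1$.

Each potential child of the root is present with probability $t$. If so, its subtree yields $\theta$ times the conditional mean of the child's spin, and otherwise it yields zero. With $p=t\theta^2$ we therefore obtain
$$1-q_{\ell+1}\ge(1-pq_\ell')^{d-1},\qquad1-q'_{\ell+1}\ge(1-pq_\ell)^{k-1}.$$
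By the symmetry between the sides we may assume that $d\ge3$. Then $1-(1-z)^{d-1}\le(d-1)z-z^2$ on $[0,1]$. Thus $q=q(t)$ and $q'=q'(t)$ satisfy
$$q\le(d-1)pq'-(pq')^2,\qquad q'\le(k-1)pq.$$
Hence either $q=q'=0$, or
$$0<(k-1)p^3q'\le B^2p^2-1=t^2(1+\tau)^2-1.$$
In the second case $t(1+\tau)>1$ and $p>1/B$. So $q'\le C\tau$, and then $q\le C\tau$.
\end{proof}

Let $\mathcal F_i$ be generated by the first $i$ edges of {\bf PB2}, in order and without the spins. We compare {\bf PB2} with the process that joins a uniformly random unmatched pair in each step, which produces $\PHI$. We use data processing, the chain rule, and the fact that relative entropy is at most the $\chi^2$-divergence. This gives
\begin{equation}\label{eqChain}
H(\hat\nu_\tau)\le\sum_{i<N}\chi_i,\qquad
\chi_i=\E\left[\frac1{R_i^2}\sum_{x,y}\left(\E\left[\frac{R_i^2(1+\theta\sigma_x\sigma_y)}{Y_i}\,\Big|\,\mathcal F_i\right]-1\right)^2\right],
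\end{equation}
where $(x,y)$ ranges over the unmatched pairs. Since $R_i^2/Y_i\le1/(1-\theta)$, the $\chi_i$ are uniformly bounded.

\begin{lemma}\label{Lem_chi}
For fixed $t\in[0,1)$ and $i=\lfloor tN\rfloor$ we have $\limsup_{n\to\infty}\chi_i\le q(t)q'(t)$.
\end{lemma}
\begin{proof}
Let $(x,y)$ be a uniformly random pair that is unmatched before step $i$. By Lemma~\ref{Lem_balance}, $R_i^2/Y_i\to1$ in probability. Hence
$$\chi_i=\theta^2\,\E\left[\E[\sigma_x\sigma_y\mid\mathcal F_i,x,y]^2\right]+o(1).$$
Fix $\ell\ge1$. In the graph formed by the first $i$ edges, let $U$ be the set of nodes at distance less than $\ell$ from the node of $x$ or the node of $y$. By Jensen's inequality, the last expectation can only increase if we also condition on all spins outside $U$.

Under this conditioning, the law of the spins in $U$ is proportional to
\begin{equation}\label{eqPosterior}
\prod_{uv}(1+\theta\sigma_u\sigma_v)\cdot\prod_{j<i}Y_j^{-1},
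\end{equation}
where $uv$ ranges over the first $i$ edges and each $Y_j$ is viewed as a function of the spins. In the following estimates, constants may depend on $\ell$ and $t$. Replacing the true spins in $U$ by any others changes each $M_j,M_j'$ by $O(1)$. As $R_j\ge(1-t)N$, it changes $\sum_{j<i}\ln Y_j$ by at most
$$O(n^{-2})\sum_{j<i}\left(|M_j|+|M_j'|+1\right).$$
By Lemma~\ref{Lem_balance} this has expectation $O(n^{-1/2})$. So dropping the second product from (\ref{eqPosterior}) changes the conditional mean of $\sigma_x\sigma_y$ by an amount that tends to zero in probability.

The pair $(x,y)$ is distributed as two independent uniform clones, conditioned on having time stamps at least $i/N$. By Lemma~\ref{Lem_local}, their neighborhoods in the graph of the first $i$ edges converge to independent copies of the two trees that define $q_\ell$ and $q_\ell'$. On two disjoint trees, the first product in (\ref{eqPosterior}) gives the conditional law of two independent broadcast processes, given their spins at depth $\ell$. So the conditional mean of $\sigma_x\sigma_y$ factorizes in the limit, and $\limsup_n\chi_i\le q_\ell q_\ell'$. Let $\ell\to\infty$.
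\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_cost}]
By (\ref{eqChain}), Lemma~\ref{Lem_chi} and Fatou's lemma for bounded functions,
$$\limsup_{n\to\infty}\frac{H(\hat\nu_\tau)}N\le\int_0^1q(t)q'(t)\,\mathrm dt.$$
By Lemma~\ref{Lem_tree} the integrand is zero if $\tau\le0$. If $\tau>0$, it is at most $C\tau^2$ and vanishes outside an interval of length at most $\tau$.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop_gain}}
Let $\tau>0$. We use the spins to construct an eigenfunction on $\mathbb T$ whose eigenvalue exceeds $\rho$. For a node $v$, let $n_\ell(v)$ be the number of nodes at distance $\ell$ from $v$ and let $S_\ell(v)$ be the sum of their spins. Put
$$\xi_\ell(v)=\frac{S_\ell(v)}{\theta^\ell n_\ell(v)}.$$

\begin{lemma}\label{Lem_martingale}
The limit $\xi(v)=\lim_{\ell\to\infty}\xi_\ell(v)$ exists in $L^2$. We have $\E[\xi(v)^2]\ge c/\tau$, and $\E\exp(s\xi(v))\le\exp(Cs^2/\tau)$ for all $s\in\RR$. Moreover,
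$$\sum_{u\sim v}\xi(u)=\begin{cases}\Lambda_1\xi(v)&\text{if $v$ is a variable,}\\ \Lambda_2\xi(v)&\text{if $v$ is a constraint,}\end{cases}$$
where $\Lambda_1=\frac dk\left((k-1)\theta+\theta^{-1}\right)$ and $\Lambda_2=\frac kd\left((d-1)\theta+\theta^{-1}\right)$.
\end{lemma}
\begin{proof}
Given the spins at distance less than $\ell$ from $v$, those at distance $\ell$ are independent. Each has variance $1-\theta^2$, and its mean is $\theta$ times the spin of its parent. So $(\xi_\ell(v))_{\ell\ge0}$ is a martingale whose $\ell$th increment has variance $(1-\theta^2)w_\ell$, where $w_\ell=1/(\theta^{2\ell}n_\ell(v))$. Since $n_\ell(v)=\Theta(B^\ell)$, we have $w_\ell=\Theta((1+\tau)^{-\ell})$ and $\sum_\ell w_\ell=\Theta(1/\tau)$. This gives convergence, almost surely and in $L^2$, and the bound on the second moment. By Hoeffding's lemma the conditional moment generating function of the $\ell$th increment is at most $\exp(s^2w_\ell/2)$. The exponential bound follows.

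For $\ell\ge2$ we have
$$\sum_{u\sim v}S_\ell(u)=S_{\ell+1}(v)+(\deg v-1)S_{\ell-1}(v).$$
Let $v$ be a variable and let $\ell$ be even. Then $n_{\ell+1}(v)=dB^\ell$ and $n_{\ell-1}(v)=dB^{\ell-2}$, while $n_\ell(u)=kB^\ell/(k-1)$ for $u\sim v$. Therefore
$$\sum_{u\sim v}\xi_\ell(u)=\frac dk\left((k-1)\theta\,\xi_{\ell+1}(v)+\theta^{-1}\xi_{\ell-1}(v)\right).$$
Let $\ell\to\infty$. For constraints, exchange $d$ and $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_gain}]
Let $\Lambda=\sqrt{\Lambda_1\Lambda_2}$. Since $\theta^2=(1+\tau)/B$ and $\rho^2=d+k-2+2B$,
$$\Lambda^2=d+k-2+B^2\theta^2+\theta^{-2}=\rho^2+\frac{B\tau^2}{1+\tau}.$$
Hence $\Lambda-\rho\ge c\tau^2$. Set $\zeta=\sqrt\tau\,\xi$ on the variables and $\zeta=(\Lambda/\Lambda_1)\sqrt\tau\,\xi$ on the constraints. Define $\zeta_\ell$ from $\xi_\ell$ in the same way. By Lemma~\ref{Lem_martingale}, for every node $v$ and all $z>0$,
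\begin{equation}\label{eqZeta}
\sum_{u\sim v}\zeta(u)=\Lambda\zeta(v),\qquad c\le\E[\zeta(v)^2]\le C,\qquad\pr[|\zeta(v)|>z]\le2e^{-cz^2}.
\end{equation}

Fix an edge between a variable $v$ and a constraint $a$ of $\mathbb T$. For a random function $\varphi$ on the nodes let
$$Q(\varphi)=2d\,\E[\varphi(v)\varphi(a)]-\rho\left(\E[\varphi(v)^2]+\frac dk\,\E[\varphi(a)^2]\right).$$
The law of $(\zeta(v),\zeta(a))$ is the same for all edges. So the eigenvalue equation in (\ref{eqZeta}) gives
$$d\,\E[\zeta(v)\zeta(a)]=\Lambda\,\E[\zeta(v)^2],\qquad k\,\E[\zeta(v)\zeta(a)]=\Lambda\,\E[\zeta(a)^2].$$
Consequently $Q(\zeta)=2(\Lambda-\rho)\E[\zeta(v)^2]\ge c\tau^2$.

Let $K=C_2\sqrt{\ln(1/\tau)}$ and let $\varphi=\max\{-K,\min\{\zeta_\ell,K\}\}$. If $C_2$ is a large enough constant and $\ell=\ell(\tau)$ is large enough, then (\ref{eqZeta}) and the $L^2$ convergence show that $\varphi$ is within $\tau^3$ of $\zeta$ in $L^2$ at every node. So for small $\tau$,
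$$Q(\varphi)\ge Q(\zeta)-C\tau^3\ge c\tau^2.$$
Moreover, $\varphi$ has mean zero because it is an odd function of the spins.

The value of $\varphi$ at a node depends only on the spins within distance $\ell$. We can therefore evaluate $\varphi/K$ at each node of $\hat\PHI$ whose depth-$\ell$ neighborhood is a tree, and we assign $0$ to the other nodes. This defines $p\in[-1,1]^n$ and $p'\in[-1,1]^m$. By the law of large numbers that follows Lemma~\ref{Lem_local}, in probability we have
$$\frac1n\sum_vp_v\to0,\qquad\frac1n\left(2\langle p,A_{\hat\PHI}p'\rangle-\rho\left(\|p\|_2^2+\|p'\|_2^2\right)\right)\to\frac{Q(\varphi)}{K^2}.$$
The first limit shows that replacing $A_{\hat\PHI}$ by $\bar A_{\hat\PHI}$ does not affect the second. By (\ref{eqFstar}), $F_\star(\hat\PHI)\ge c\tau^2n/\ln(1/\tau)$ with probability $1-o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACO} D.~Achlioptas, A.~Coja-Oghlan: Algorithmic barriers from phase transitions. Proc.\ 49th FOCS (2008).

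\bibitem{AL} P.~M.~Aronow, P.~Lopatto: Maximum cut and maximum bisection in random regular graphs. arXiv:2609.19057.

\bibitem{BE} D.~Bakry, M.~\'Emery: Diffusions hypercontractives. S\'eminaire de Probabilit\'es XIX, Springer (1985).

\bibitem{BMR} J.~Banks, S.~Mohanty, P.~Raghavendra: Local statistics, semidefinite programming, and community detection. Proc.\ SODA (2021).

\bibitem{BCO} V.~Bapst, A.~Coja-Oghlan: The condensation phase transition in the regular $k$-SAT model. arXiv:1507.03512.

\bibitem{BKS} I.~Benjamini, G.~Kalai, O.~Schramm: First passage percolation has sublinear distance variance. Ann.\ Probab.\ {\bf31} (2003).

\bibitem{BG} S.~Bobkov, F.~G\"otze: Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J.\ Funct.\ Anal.\ {\bf163} (1999).

\bibitem{BDH} G.~Brito, I.~Dumitriu, K.~D.~Harris: Spectral gap in random bipartite biregular graphs and applications. Combin.\ Probab.\ Comput.\ {\bf31} (2022).

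\bibitem{ChaBook} S.~Chatterjee: Superconcentration and related topics. Springer (2014).

\bibitem{ChaEA} S.~Chatterjee: Spin glass phase at zero temperature in the Edwards--Anderson model. arXiv:2301.04112.

\bibitem{CGKLM} H.-B.~Chen, A.~Guionnet, J.~Ko, B.~Lacroix-A-Chez-Toine, J.-C.~Mourrat: One-sided large deviations for the ground-state energy of spin glasses. Preprint.

\bibitem{CKS} W.-K.~Chen, H.~Kim, A.~Sen: Disorder chaos in short-range, diluted, and L\'evy spin glasses. arXiv:2404.09409.

\bibitem{CWZ} Z.~Chen, C.~Wang, X.~Zhang: Zero-freeness for random regular graphs up to the replica symmetry breaking threshold. arXiv:2610.40510.

\bibitem{COW} A.~Coja-Oghlan, N.~Wormald: The number of satisfying assignments of random regular $k$-SAT formulas. arXiv:1611.03236.

\bibitem{DSS} J.~Ding, A.~Sly, N.~Sun: Maximum independent sets on random regular graphs. Acta Math.\ {\bf217} (2016).

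\bibitem{Enflo} P.~Enflo: On the nonexistence of uniform homeomorphisms between $L_p$-spaces. Ark.\ Mat.\ {\bf8} (1969).

\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres, L.~Schulman: Broadcasting on trees and the Ising model. Ann.\ Appl.\ Probab.\ {\bf10} (2000).

\bibitem{Friedman} J.~Friedman: A proof of Alon's second eigenvalue conjecture and related problems. Mem.\ Amer.\ Math.\ Soc.\ {\bf195} (2008).

\bibitem{GQ} F.~Gao, J.~Quastel: Exponential decay of entropy in the random transposition and Bernoulli--Laplace models. Ann.\ Appl.\ Probab.\ {\bf13} (2003).

\bibitem{KS} H.~Kesten, B.~Stigum: Additional limit theorems for indecomposable multidimensional Galton--Watson processes. Ann.\ Math.\ Statist.\ {\bf37} (1966).

\bibitem{KMRSZ} F.~Krzakala, A.~Montanari, F.~Ricci-Tersenghi, G.~Semerjian, L.~Zdeborov\'a: Gibbs states and the set of solutions of random constraint satisfaction problems. Proc.\ Natl.\ Acad.\ Sci.\ USA {\bf104} (2007).

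\bibitem{Ledoux} M.~Ledoux: The concentration of measure phenomenon. American Mathematical Society (2001).

\bibitem{NSS} D.~Nam, A.~Sly, Y.~Sohn: One-step replica symmetry breaking of random regular NAE-SAT. Proc.\ 62nd FOCS (2021).

\bibitem{Panchenko} D.~Panchenko: The M\'ezard--Parisi formula. arXiv:2610.39545.

\bibitem{PR} G.~Parisi, T.~Rizzo: Large deviations of the free-energy in diluted mean-field spin-glass. arXiv:0910.4553.

\bibitem{Talagrand} M.~Talagrand: Large deviations, Guerra's and A.S.S.\ schemes, and the Parisi hypothesis. J.\ Stat.\ Phys.\ {\bf126} (2007).

\bibitem{Wormald} N.~Wormald: Models of random regular graphs. In: Surveys in Combinatorics, Cambridge University Press (1999).

\end{thebibliography}

\end{document}
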